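\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pl}{_{\mathrm{p}}}
\newcommand{\dd}{_{\mathrm{d}}}
\newcommand{\Ac}{A_{\mathrm{cont}}}
\newcommand{\Ec}{E_{\mathrm{ctrl}}}
\newcommand{\rn}{\rho_{\mathrm{n}}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dAu}{\Delta A_{\mathrm{u},i}}
\newcommand{\dAy}{\Delta A_{\mathrm{y},j}}
\newcommand{\dAuy}{\Delta A_{\mathrm{uy},i,j}}

\title{A Superposition Proof of the Decomposition Theorem for Linear
Control Loops with Uncertain Timing}
\author{Claude}
\date{Autonomous unpublished manuscript}

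\begin{document}
\maketitle

\begin{abstract}
Consider a linear digital control loop in which every sensor and every
actuator acts once per period, each with its own timing error of less than
half a period. Gaukler, Roppenecker and Ulbrich showed that the transition
matrix of this loop is the nominal matrix plus one term per actuator, one
per sensor and one per sensor-actuator pair, each a function of a single
scalar. Their proof expands a time-ordered product of event matrices and
shows that most terms vanish. We prove the same theorem, with the same
explicit terms, by adding up the responses to the actuator steps and
evaluating the sum at the sampling times. This needs neither an ordering of
the events nor the expansion of a product. We also derive the resulting
sufficient condition for exponential stability, including its boundary case.
\end{abstract}

\noindent\textbf{Keywords:} Sampled-Data Systems, Jitter, Multivariable
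Systems, Superposition, Exponential Stability

\section{Introduction}

A digital controller is usually designed as if all sensors were read and all
actuators written at the same periodic instants. On real hardware, each
channel is early or late by its own varying amount. With $m$ actuators and
$p$ sensors, the transition matrix of one period then depends on $m+p$
parameters, and the events can occur in up to $(m+p)!$ orders.

For linear loops with timing errors below half a period, Gaukler,
Roppenecker and Ulbrich \cite{GRU20a,GRU20b} made this dependence tractable.
Their central result, the Decomposition Theorem, writes the deviation from
the nominal matrix as a sum of $m+p+mp$ functions of one variable each. A
stability test follows by bounding the norms of these functions.

This paper gives a short proof of that theorem. The idea is that the loop is
open between two controller updates. The size of each actuator step is
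already fixed when the period begins, and the samples are not used until it
ends. The plant trajectory is therefore a sum of $1+m$ known responses.
Evaluating this sum at the end of the period and at the $p$ sampling times
gives $(1+m)(1+p)$ terms, which correspond one by one to the terms of the
theorem.

\section{Related Work}

Methods for sampled-data systems with uncertain timing are surveyed in
\cite{Het17}. We group the work relevant here by its timing model.

For a single uncertain sampling interval, \cite{Fuj09} and, more recently,
\cite{SL26} split the exact discretization into a nominal part and a
norm-bounded perturbation. Jitter at one sensor and one actuator is treated
in \cite{Cer12} by a small-gain argument.

For a delayed, piecewise constant input, the textbook discretization is by
variation of constants \cite[Chapter~2]{AW97}. Discrete-time models of
networked loops with such inputs appear in \cite{HR88} and, for several
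channels with individual delays and asynchronous sensors, in \cite{LMT03}.
The superposition of input steps that we use is this classical technique.

The model with an independent timing window for each channel comes from
\cite{GU19}. The Decomposition Theorem, its formulas and the stability test
are due to \cite{GRU20a}. The complete proof is in
\cite[Section~7]{GRU20b}, in the framework of linear impulsive systems, and
it is the only proof known to us. According to its summary, the later thesis
\cite{Gau23} treats the linear case in the same framework; we have not
consulted its full text. Our contribution is to obtain the theorem directly
from superposition. We also supply an argument for a boundary case of the
stability test (Remark~\ref{rem:open}). None of the proofs below relies on a
result from these papers.

\section{Problem Statement}\label{sec:problem}

\paragraph*{System Model:}
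We use the model of \cite[Section~3]{GRU20b}. The plant is
\begin{equation}
  \dot x\pl = A\pl x\pl + B\pl u, \qquad y = C\pl x\pl ,
\end{equation}
with $u(t)\in\R^m$ and $y(t)\in\R^p$. The controller has period $T>0$, state
$x\dd$ and a buffer $y\dd\in\R^p$ for the samples. The state of the loop is
the column vector $x=(x\pl,x\dd,y\dd,u)\in\R^n$.

\paragraph*{Formalization:}
Let $h:=T/2$ and $t_k:=kT+h$. The initial state is given at $t_0$, and all
signals are right-continuous. The blocks $x\dd$, $y\dd$ and $u$ are constant
except for the following assignments in each period $(t_{k-1},t_k]$,
$k\ge1$:
\begin{align*}
  &\text{actuator } i=1,\dots,m, &&\text{at } kT+a_{i,k}:
     & u^{(i)} &\leftarrow (C\dd x\dd)^{(i)},\\
  &\text{sensor } j=1,\dots,p, &&\text{at } kT+s_{j,k}:
     & y\dd^{(j)} &\leftarrow (C\pl x\pl)^{(j)},\\
  &\text{controller}, &&\text{at } t_k:
     & x\dd &\leftarrow A\dd x\dd+B\dd y\dd .
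\end{align*}
The timing vector of the period is
\begin{equation}
  \Delta t_k:=(a_{1,k},\dots,a_{m,k},s_{1,k},\dots,s_{p,k})\in(-h,h)^{m+p}.
\end{equation}
Its entries are called $\Delta t_{\mathrm{u},i,k}$ and
$\Delta t_{\mathrm{y},j,k}$ in \cite{GRU20b}. We drop the index $k$ when only
one period is considered. Events may coincide. This causes no ambiguity,
because sensors and actuators read only $x\pl$ and $x\dd$, and write to
distinct components of $y\dd$ and $u$.

\paragraph*{Goal:}
We seek the dependence of the one-period dynamics on $\Delta t$, and from it
a stability test. For the latter, each entry of $\Delta t_k$ is confined to a
closed interval in $(-h,h)$. The product of these timing windows is a compact
box $\TT$.

\begin{definition}
The loop is globally uniformly exponentially stable \emph{in continuous time
(CGES)} if there are $D\ge1$ and $\lambda<0$ such that
\[
  |x(t)|\le D\,\ee^{\lambda(t-t_0)}|x(t_0)| \qquad (t\ge t_0)
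\]
for all initial states and all timing sequences in $\TT$. It is so \emph{in
discrete time (DGES)} if there are $C\ge1$ and $\rho\in(0,1)$ such that
$|x(t_k)|\le C\rho^k|x(t_0)|$ for all $k\ge0$, all initial states and all
timing sequences in $\TT$.
\end{definition}

\section{Preliminaries and Notation}

We write $|x|$ for the Euclidean norm, $\rho\{M\}$ for the spectral radius,
and $\delta_+:=\max\{\delta,0\}$. For a symmetric positive definite matrix,
written $P\succ0$, let $|x|_P:=\sqrt{x^\top Px}$, and let $\|\cdot\|_P$ be
the induced matrix norm.

The selector $S_i$ keeps the $i$-th component of a vector and sets the others
to zero. We define the following $n\times n$ matrices by their action on
$x=(x\pl,x\dd,y\dd,u)$:
\begin{equation}\label{eq:matrices}
\begin{aligned}
  \Ac x &:= (A\pl x\pl+B\pl u,\;0,\;0,\;0),\\
  U_i x &:= (0,\;0,\;0,\;S_i(C\dd x\dd-u)),\\
  Y_j x &:= (0,\;0,\;S_j(C\pl x\pl-y\dd),\;0),\\
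  \Ec x &:= (x\pl,\;A\dd x\dd+B\dd y\dd,\;y\dd,\;u).
\end{aligned}
\end{equation}
Between events, the state follows the flow $\Phi(t):=\ee^{\Ac t}$. Actuator
$i$ adds $U_ix$ to the current state $x$, sensor $j$ adds $Y_jx$, and the
controller replaces $x$ by $\Ec x$. The event matrices of \cite{GRU20b} are
$E_{\mathrm{u},i}=I+U_i$ and $E_{\mathrm{y},j}=I+Y_j$.

\section{Approach}

We state all results here and prove them in
Sections~\ref{sec:disc}--\ref{sec:norm}.

\paragraph*{Discretization (Section~\ref{sec:disc}):}
The flow and all assignments are linear. Hence the states $x_k:=x(t_k)$
satisfy $x_k=A(\Delta t_k)\,x_{k-1}$ with a transition matrix $A(\Delta t)$.
This recursion determines stability.

\begin{theorem}[{\cite[Theorem~5.1]{GRU20b}}]\label{thm:equiv}
The loop of Section~\ref{sec:problem} is CGES if and only if it is DGES.
\end{theorem}
\begin{proof}
See Section~\ref{sec:equiv}.
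\end{proof}

\paragraph*{Decomposition (Section~\ref{sec:decomp}):}
The main theorem is \cite[Theorem~5.2]{GRU20b}, stated together with the
explicit terms found in Section~7.3 of that paper.

\begin{theorem}[Decomposition]\label{thm:main}
For the loop of Section~\ref{sec:problem} and every
$\Delta t\in(-h,h)^{m+p}$,
\begin{equation}\label{eq:main}
  A(\Delta t)=A(0)+\sum_{i=1}^m\dAu(a_i)+\sum_{j=1}^p\dAy(s_j)
  +\sum_{i=1}^m\sum_{j=1}^p\dAuy(s_j-a_i),
\end{equation}
where
\begin{align}
  A(0)&=\Ec\Big(\Phi(T)+\sum_i\Phi(h)U_i+\sum_jY_j\Phi(h)\Big),
     \label{eq:A0}\\
  \dAu(\delta)&:=\Ec\,\Phi(h)\big(\Phi(-\delta)-I\big)U_i,\label{eq:dAu}\\
  \dAy(\delta)&:=\Ec\,Y_j\Phi(h)\big(\Phi(\delta)-I\big),\label{eq:dAy}\\
  \dAuy(\delta)&:=\Ec\,Y_j\big(\Phi(\delta_+)-I\big)U_i.\label{eq:dAuy}
\end{align}
The deviations \eqref{eq:dAu}--\eqref{eq:dAuy} are continuous and vanish at
$\delta=0$. In particular, each deviation in \eqref{eq:main} tends to zero as
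$\Delta t\to0$.
\end{theorem}
\begin{proof}
See Lemma~\ref{lem:traj} and Section~\ref{sec:decomp}.
\end{proof}

\paragraph*{Stability by Norm Bounding (Section~\ref{sec:norm}):}
Given $P\succ0$, let $\rn:=\|A(0)\|_P$ and
\begin{equation}
  F(\Delta t):=\rn+\sum_i\|\dAu(a_i)\|_P+\sum_j\|\dAy(s_j)\|_P
  +\sum_{i,j}\|\dAuy(s_j-a_i)\|_P .
\end{equation}

\begin{theorem}[Norm Bounding]\label{thm:norm}
If there is $P\succ0$ with $\rn<1$ and $F\le1$ on $\TT$, then the loop is
DGES, and hence CGES.
\end{theorem}
\begin{proof}
See Section~\ref{sec:normproof}.
\end{proof}

\begin{remark}[Open timing windows]\label{rem:open}
In \cite[Theorem~5.5]{GRU20b}, the hypothesis is $F<1$ on the interior of
$\TT$, and the conclusion is DGES for timings in that interior. If the
interior is empty, there is nothing to prove. Otherwise the hypothesis gives
$\rn<1$ and, by continuity, $F\le1$ on $\TT$, so that statement follows from
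Theorem~\ref{thm:norm}. The proof in \cite{GRU20b} uses a uniform bound below
$1$, which a strict inequality on an open box does not by itself provide.
This is why we include the boundary case $\max_{\TT}F=1$.
\end{remark}

\begin{theorem}[{Timing robustness, \cite[Theorems~5.4 and~5.6]{GRU20b}}]
\label{thm:robust}
If $\rho\{A(0)\}<r<1$, then there are $P\succ0$ and $\varepsilon\in(0,h)$
such that $F<r$ on $[-\varepsilon,\varepsilon]^{m+p}$. In particular,
Theorem~\ref{thm:norm} applies to this box.
\end{theorem}
\begin{proof}
See Section~\ref{sec:robustproof}.
\end{proof}

\paragraph*{Benefits:}
The earlier proof of Theorem~\ref{thm:main} sorts the events by time and
expands the resulting product into $2^{m+p}$ terms, which are then cancelled
or regrouped by channel. It rests on five lemmas
\cite[Lemmas~7.1--7.5]{GRU20b}: identities for one event, vanishing products
for two events, commutativity for simultaneous events, an eight-case analysis
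for three events, and an expansion formula proved by induction. The proof
below consists of one application of superposition and one substitution. The
only identity between event matrices that it needs is $Y_jU_i=0$.

\section{Discretization}\label{sec:disc}

\subsection{Trajectory Within One Period}

Shift time so that the period under consideration runs from $-h$ to $h$.
Actuator $i$ then acts at $a_i$, sensor $j$ at $s_j$, and the controller at
$h$. Let $\xi:=x(-h)$.

\begin{lemma}\label{lem:traj}
Define
\begin{equation}\label{eq:w}
  w(t):=\Phi(t+h)\,\xi+\sum_{i:\;a_i\le t}\Phi(t-a_i)\,U_i\,\xi .
\end{equation}
Then, for $-h\le t<h$,
\begin{equation}\label{eq:x}
  x(t)=w(t)+\sum_{j:\;s_j\le t}Y_j\,w(s_j).
\end{equation}
\end{lemma}

\begin{proof}
First switch the sensors off. The jump caused by actuator $i$ depends only on
$x\dd$ and $u^{(i)}$. No other event in $(-h,h)$ changes either of them, so
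this jump is $U_i\xi$. The trajectory thus starts at $\xi$, jumps by $U_i\xi$
at $a_i$ for each $i$, and otherwise solves $\dot x=\Ac x$. By superposition,
it is $w$.

Now switch the sensors on. They change only $y\dd$, which affects no other
block before time $h$. So $x$ and $w$ agree except in the buffer, where $w$
keeps the initial value. The jump caused by sensor $j$ depends only on $x\pl$
and $y\dd^{(j)}$, and no other event changes $y\dd^{(j)}$. This jump is
therefore $Y_jw(s_j)$. It stays in the buffer for the rest of the period,
which gives \eqref{eq:x}.
\end{proof}

\subsection{\texorpdfstring{CGES $\Leftrightarrow$ DGES}{CGES iff DGES}}
\label{sec:equiv}

This is the usual argument of bounding the state between samples; compare
\cite{NTS99} and \cite[Section~6.3]{GRU20b}. It is not needed for
Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
CGES at $t=t_k$ gives DGES with $\rho=\ee^{\lambda T}$. Conversely, assume
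DGES. Since $\Phi$ is bounded on $[0,T]$, Lemma~\ref{lem:traj} gives a
constant $K\ge1$, independent of $k$ and of the timing, such that
$|x(t)|\le K|x_k|$ on $[t_k,t_{k+1})$. On this interval,
$k>(t-t_0)/T-1$, so
\[
  |x(t)|\le KC\rho^k|x_0|\le KC\rho^{-1}\rho^{(t-t_0)/T}|x_0| .
\]
This is CGES with $D=KC/\rho$ and $\lambda=(\log\rho)/T$.
\end{proof}

\section{Decomposition}\label{sec:decomp}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t\to h$ in \eqref{eq:x} and apply the controller update. This gives
$A(\Delta t)\xi=\Ec\big(w(h)+\sum_jY_jw(s_j)\big)$ for every $\xi$.
Substituting \eqref{eq:w} yields
\begin{equation}\label{eq:exact}
\begin{split}
  A(\Delta t)=\Ec\Big(\Phi(T)&+\sum_i\Phi(h-a_i)U_i+\sum_jY_j\Phi(h+s_j)\\
  &+\sum_{i,j:\;a_i\le s_j}Y_j\Phi(s_j-a_i)U_i\Big).
\end{split}
\end{equation}
By \eqref{eq:matrices}, $U_i$ maps into the $u$-block and $Y_j$ ignores that
block, so $Y_jU_i=0$. The last sum therefore equals
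$\sum_{i,j}Y_j\big(\Phi((s_j-a_i)_+)-I\big)U_i$, taken over all pairs.
Setting $\Delta t=0$ now gives \eqref{eq:A0}, and subtracting \eqref{eq:A0}
from \eqref{eq:exact} term by term gives \eqref{eq:main}. The deviations are
continuous and vanish at $0$ because $\Phi$ is continuous and $\Phi(0)=I$.
\end{proof}

\begin{remark}[Agreement of the formulas]
In \cite{GRU20b}, formula \eqref{eq:dAuy} is written as two cases,
$\delta\le0$ and $\delta>0$. The nominal matrix appears there both as
\eqref{eq:A0} and in the factored form
$\Ec\Phi(h)\big(I+\sum_iU_i+\sum_jY_j\big)\Phi(h)$. The two forms agree
because $U_i\Ac=0$ and $\Ac Y_j=0$ by \eqref{eq:matrices}, so that
$U_i\Phi(h)=U_i$ and $\Phi(h)Y_j=Y_j$.
\end{remark}

\section{Norm Bounding}\label{sec:norm}

Apart from the boundary case, the arguments in this section are standard and
follow \cite{GRU20b}.

\subsection{Stability Test}\label{sec:normproof}

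\begin{proof}[Proof of Theorem~\ref{thm:norm}]
By Theorem~\ref{thm:main}, the functions $A$ and $F$ are continuous, and on
$\TT$,
\begin{equation}\label{eq:tri}
  \|A(\Delta t)\|_P\le\rn+\|A(\Delta t)-A(0)\|_P\le F(\Delta t)\le1 .
\end{equation}
Hence $|x_k|_P\le(\max_{\TT}F)^k|x_0|_P$. If $\max_{\TT}F<1$, this proves
DGES, since $|\cdot|_P$ and $|\cdot|$ are equivalent norms.

\emph{Boundary case.}
If $\max_{\TT}F=1$, we show that any two consecutive periods contract
strictly. Suppose not. By \eqref{eq:tri}, there is then a trajectory with
timings in $\TT$ and $|x_0|_P=|x_1|_P=|x_2|_P=1$. For $k=1,2$, the unit
vector $x_k$ is the sum of $A(0)x_{k-1}$, of norm at most $\rn$, and a vector
of norm at most $1-\rn$. So both bounds are attained, and the triangle
inequality holds with equality. Since $|\cdot|_P$ comes from an inner
product, this forces
\[
  A(0)x_{k-1}=\rn\,x_k \qquad (k=1,2).
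\]
As $\rn<1$, we obtain the following rule for $k=1,2$: a block of $x_k$ is
zero if, given $x_{k-1}$, it is the same for all timings in $(-h,h)^{m+p}$.
We apply the rule three times.
\begin{enumerate}
\item The block $u(t_k)=C\dd x\dd(t_{k-1})$ does not depend on the timing, so
$u(t_1)=u(t_2)=0$. Starting from $x_1$, each actuator thus replaces zero by
zero, and $u\equiv0$ on $[t_1,t_2]$ for every timing of the second period.
\item Hence $x\pl(t_2)=\ee^{A\pl T}x\pl(t_1)$ for every such timing, so this
block is zero. Since $\ee^{A\pl T}$ is invertible, $x\pl\equiv0$ on
$[t_1,t_2]$.
\item All samples of the second period are then zero. Thus
$x_2=(0,A\dd x\dd(t_1),0,0)$ for every such timing, and so $x_2=0$.
\end{enumerate}
This contradicts $|x_2|_P=1$. By continuity and compactness, there is
$q\in(0,1)$ with $\|A(\Delta t')A(\Delta t)\|_P\le q$ for all
$\Delta t,\Delta t'\in\TT$. Together with \eqref{eq:tri}, this gives
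$|x_k|_P\le q^{\lfloor k/2\rfloor}|x_0|_P$, and DGES follows.
\end{proof}

\subsection{Feasibility for Small Timing Errors}\label{sec:robustproof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $M:=A(0)/r$. Since $\rho\{M\}<1$, the series
$P:=\sum_{k\ge0}(M^k)^\top M^k$ converges. It satisfies $P\succ0$ and
$M^\top PM=P-I$. Hence $|Mx|_P<|x|_P$ for all $x\ne0$, so $\|M\|_P<1$ and
$F(0)=\rn<r$. By continuity, $F<r$ in a neighborhood of $0$.
\end{proof}

\section{Example}

Take an integrator with one sensor, one actuator and a scalar controller:
$A\pl=0$ and $B\pl=C\pl=C\dd=1$. Let $\xi=(x\pl,x\dd,y\dd,u)$ be the state at
time $-h$. The input steps by $d:=x\dd-u$ at time $a$, so the plant state at
time $t$ is
\[
  x\pl+(t+h)\,u+(t-a)_+\,d .
\]
Evaluate this at $t=h$ for the next plant state and at $t=s$ for the sample.
Subtracting the values for $a=s=0$ gives
\[
  \big(A(\Delta t)-A(0)\big)\xi
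  =-a\,d\begin{bmatrix}1\\0\\0\\0\end{bmatrix}
  +s\,u\begin{bmatrix}0\\B\dd\\1\\0\end{bmatrix}
  +(s-a)_+\,d\begin{bmatrix}0\\B\dd\\1\\0\end{bmatrix}.
\]
Here $\Phi(t)=I+t\Ac$, and the three terms are \eqref{eq:dAu},
\eqref{eq:dAy} and \eqref{eq:dAuy} applied to $\xi$.

\section{Conclusion}

For linear loops with timing errors below half a period, the Decomposition
Theorem of Gaukler, Roppenecker and Ulbrich follows from superposition within
one period. The proof also explains why no term involves more than two
channels: an actuator step can reach a sensor through the plant, but a sample
cannot reach an actuator before the next controller update. Larger timing
errors, which move events across a controller update, lie outside the theorem
and are not treated here.

\begin{thebibliography}{GRU20b}

\bibitem[\AA W97]{AW97}
K.~J. \AA str\"om and B.~Wittenmark.
\emph{Computer-Controlled Systems: Theory and Design}. 3rd ed.,
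Prentice Hall, 1997.

\bibitem[Cer12]{Cer12}
A.~Cervin.
Stability and worst-case performance analysis of sampled-data control systems
with input and output jitter. \emph{American Control Conference}, 2012.

\bibitem[Fuj09]{Fuj09}
H.~Fujioka.
A discrete-time approach to stability analysis of systems with aperiodic
sample-and-hold devices. \emph{IEEE Transactions on Automatic Control} 54
(2009), 2440--2445.

\bibitem[Gau23]{Gau23}
M.~Gaukler.
\emph{Safety Verification of Real-Time Control Systems with Flexible Timing}.
FAU University Press, 2023. ISBN 978-3-96147-637-4.

\bibitem[GRU20a]{GRU20a}
M.~Gaukler, G.~Roppenecker and P.~Ulbrich.
Stability analysis of multivariable digital control systems with uncertain
timing. \emph{IFAC World Congress}, 2020.

\bibitem[GRU20b]{GRU20b}
M.~Gaukler, G.~Roppenecker and P.~Ulbrich.
Details and proofs for: Stability analysis of multivariable digital control
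systems with uncertain timing. arXiv:1911.02537, version dated April 24, 2020.

\bibitem[GU19]{GU19}
M.~Gaukler and P.~Ulbrich.
Worst-case analysis of digital control loops with uncertain input/output
timing. \emph{ARCH19}, EPiC Series in Computing, 2019.

\bibitem[HR88]{HR88}
Y.~Halevi and A.~Ray.
Integrated communication and control systems: Part I---Analysis.
\emph{Journal of Dynamic Systems, Measurement, and Control} 110 (1988).

\bibitem[Het+17]{Het17}
L.~Hetel, C.~Fiter, H.~Omran, A.~Seuret, E.~Fridman, J.-P. Richard and
S.-I. Niculescu.
Recent developments on the stability of systems with aperiodic sampling: An
overview. \emph{Automatica} 76 (2017), 309--335.

\bibitem[LMT03]{LMT03}
F.-L. Lian, J.~Moyne and D.~Tilbury.
Modelling and optimal controller design of networked control systems with
multiple delays. \emph{International Journal of Control} 76 (2003).

\bibitem[NTS99]{NTS99}
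D.~Ne\v{s}i\'c, A.~R. Teel and E.~D. Sontag.
Formulas relating $\mathcal{KL}$ stability estimates of discrete-time and
sampled-data nonlinear systems. \emph{Systems \& Control Letters} 38 (1999).

\bibitem[SL26]{SL26}
D.~Schwarzmann and J.~Lunze.
Robust control design for LTI systems with sampling-time jitter.
arXiv:2611.17046, 2026.

\end{thebibliography}
\end{document}
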